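# THE BFGS METHOD ON THE PENALTY DUAL OF A CONVEX PROGRAM: SUPERLINEAR CONVERGENCE FOR ALMOST ALL RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

The penalty Lagrangian turns a convex program with $m$ inequality constraints into the unconstrained maximization of a differentiable concave function. We study the unmodified BFGS method on this function, with a fixed penalty parameter, a Wolfe line search and exact evaluations. Beyond convexity, we assume only that the optimal value is never $-\infty$. For almost every feasible right-hand side, and from every starting point and matrix, the error after $k$ iterations is at most $k^{-(1-o(1))k/\max\{2,m\}}$. The average cost of an iteration tends to one unconstrained minimization. For $m\ge2$, the exponent cannot be improved in a statement covering all starting points. The proof rests on a new family of potential functions for the BFGS update. It also gives the asymptotic rate $\exp(-ck^2/m)$ when the Hessian is definite and Hölder continuous at the solution.

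## 1. Introduction

The dual approach to the convex problem

$$(\mathrm P_u)\qquad \text{minimize } f_0(x)\text{ over }x\in X,\quad\text{subject to } f_i(x)\le u_i,\quad i=1,\dots,m,$$

consists of maximizing $g_r^u(y)=\inf_{x\in X}L_r^u(x,y)$, where

$$L_r^u(x,y)=f_0(x)+\frac1{4r}\sum_{i=1}^m\Big[\big(y_i+2r(f_i(x)-u_i)\big)_+^2-y_i^2\Big].\tag{1.1}$$

Here $r>0$ is fixed and $t_+=\max\{0,t\}$. Rockafellar [14] showed that this dual problem is differentiable and unconstrained, and that its bounded maximizing sequences yield asymptotic solutions of the primal. He left the choice of algorithm open, noting that each evaluation requires a whole minimization, so that long line searches cannot be afforded. His estimates of speed assume twice continuously differentiable data, strict complementarity, independent active gradients and second-order sufficiency.

The usual choice, the method of multipliers, is gradient ascent on $g_r^u$. Under a growth condition it converges linearly, and it becomes superlinear as $r\to\infty$ [15]. But increasing $r$ brings back the ill-conditioning that the dual approach was meant to avoid.

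For a differentiable unconstrained problem one would rather use the BFGS method. Its classical theory [3, 4, 13] requires a definite Hessian that is Lipschitz or Hölder continuous at the solution. With strong convexity and a Lipschitz Hessian, there are explicit bounds of the form $(C/k)^{k/2}$ [9, 10, 17]. The weakest hypotheses known to us are those of Griewank [8], who obtained superlinear convergence, without a rate, for uniformly convex functions whose gradient is strictly differentiable at the minimizer. Quasi-Newton methods for Moreau envelopes and related duals [1, 12, 18] also rely on second-order hypotheses at the solution.

A general convex program need not have such regularity, even typically. In the example of Section 6, the dual gradient is neither strictly differentiable nor semismooth at the solution, for a set of $u$ of positive measure.

We show that the BFGS method nevertheless has a universal superlinear rate. Suppose that the optimal value is never $-\infty$ and that evaluations are exact. For almost every feasible $u$, the method reaches accuracy $\epsilon$ from any start within

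$$\big(\max\{2,m\}+o(1)\big)\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\tag{1.2}$$

minimizations of (1.1), as $\epsilon\to0$. For $m\ge2$, there is a program that attains (1.2) for a set of $u$ of positive measure, from suitably chosen starting points. The upper bound also holds for almost every linear perturbation, having a minimizer, of any convex function with Lipschitz gradient.

The difficulty is that the best linear model of the gradient changes from one scale to the next, and its limit may be approached arbitrarily slowly. The standard trace–determinant potential is too sensitive to such changes when the BFGS matrix is large. We introduce potentials that are logarithmic in the eigenvalue errors. They show that the method follows the best linear model at each scale (Section 4). Harmonic analysis then bounds the error of that model almost everywhere (Section 5).

The same potentials improve the asymptotic rate in the smooth case to $\exp(-ck^2/m)$. Rates with $k^2$ in the exponent were known for greedy modifications of the update [16], and still faster rates for exact line searches [2].

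## 2. The dual problem and the BFGS iteration

Throughout, $X$ is a nonempty convex subset of a real linear space, and the functions $f_i:X\to\mathbf R$ are convex. Let $p(u)$ be the infimum in $(\mathrm P_u)$. We assume that $p(u)>-\infty$ for all $u$, and we put $U=\{u:p(u)<+\infty\}$. This is a convex set with nonempty interior.

We need the following facts from [14, Sections 3 and 4]. One has

$$g_r^u(y)=\inf_{\xi\in\mathbf R^m}\{p(u+\xi)+y\cdot\xi+r|\xi|^2\}.\tag{2.1}$$

This function is finite and concave, and its gradient has Lipschitz constant $1/2r$. For $u\in\operatorname{int}U$, its maximum is attained and equals $p(u)$. If $x$ minimizes $L_r^u(\cdot,y)$, then $\xi=\nabla g_r^u(y)$ satisfies

$$\xi_i=\max\{f_i(x)-u_i,\,-y_i/2r\},\qquad g_r^u(y)=f_0(x)+y\cdot\xi+r|\xi|^2.\tag{2.2}$$

Thus one minimization supplies one *evaluation* of the function and its gradient.

We describe the method for any convex function $\phi$ on $\mathbf R^m$ that is bounded below and whose gradient $G$ has a Lipschitz constant $L$. The application is to $\phi=-g_r^u$. Choose a point $y^0$, a symmetric positive definite matrix $B_0$, and constants $0<c_1<\frac12$, $c_1<c_2<1$. At iteration $k$, put $G_k=G(y^k)$ and stop if $G_k=0$. Otherwise set

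$$d_k=-B_k^{-1}G_k,\qquad s_k=t_kd_k,\qquad y^{k+1}=y^k+s_k,\qquad w_k=G_{k+1}-G_k,$$

where $t_k>0$ satisfies the Wolfe conditions

$$\phi(y^{k+1})\le\phi(y^k)+c_1G_k\cdot s_k,\qquad G_{k+1}\cdot s_k\ge c_2G_k\cdot s_k.\tag{2.3}$$

The next matrix, again positive definite, is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k\cdot B_ks_k}+\frac{w_kw_k^T}{w_k\cdot s_k}.\tag{2.4}$$

The line search is the usual bracketing procedure (cf. [11]). It begins with the bracket $[0,\infty]$ and the trial $t=1$. A trial violating the first condition in (2.3) becomes the upper end of the bracket. A trial violating only the second becomes the lower end. The trial is doubled while the bracket is infinite, and afterwards the midpoint is used.

**Theorem 2.1.** *Fix $r>0$. For almost every $u\in U$, the function $g_r^u$ has a unique maximizer $\bar y$, and the following holds for all choices of $y^0,B_0,c_1,c_2$. Either the method stops at $\bar y$, or*

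$$\limsup_{k\to\infty}\frac{\ln|y^k-\bar y|}{k\ln k}\le-\frac1{\max\{2,m\}}\tag{2.5}$$

*and the first $K$ iterations require $K+o(K)$ evaluations. Moreover, there is a constant $C$ such that, whenever $x^k$ minimizes $L_r^u(\cdot,y^k)$,*

$$|f_0(x^k)-p(u)|+\max_i\,(f_i(x^k)-u_i)_+\le C|y^k-\bar y|.\tag{2.6}$$

The proof is completed in Section 5. From now on we disregard runs that stop. Matrix norms are operator norms unless marked otherwise.

## 3. Convergence from a second derivative at one point

In this section and the next, we assume that

$$G(\bar y+h)=Hh+o(|h|),\qquad H\text{ symmetric and positive definite}.\tag{3.1}$$

This does not imply strong convexity in any neighborhood of $\bar y$. Write $e_k=|y^k-\bar y|$. The letters $C,c$ denote positive constants that may depend on $\phi$ and on the initial data, but not on the iteration.

**Theorem 3.1.** *Under (3.1), $e_k^{1/k}\to0$, and the first $K$ iterations require $K+o(K)$ evaluations.*

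**Proof.** We use the potential of Byrd and Nocedal [3], treating separately the steps that are too short for (3.1) to control $w_k$.

The method is invariant under affine changes of variable. Here and in Section 4 we may therefore take $\bar y=0$, $H=I$ and $\phi(0)=0$. Then $\phi(y)=\frac12|y|^2+o(|y|^2)$. By convexity, the initial level set is compact, and on it $\phi(y)$, $|y|^2$ and $|G(y)|^2$ are within constant factors of one another. In particular, $e_{k+1}\le Ce_k$ and $|s_k|\le Ce_k$.

Omitting the index $k$ where possible, put

$$a=-G_k\cdot s,\qquad \lambda=\frac{e_k^2}{a},\qquad q=\frac{s\cdot Bs}{|s|^2},\qquad v=\frac{|Bs|^2}{s\cdot Bs}.$$

The first Wolfe condition gives

$$\lambda\ge c,\qquad \phi(y^{k+1})\le(1-c/\lambda)\,\phi(y^k).\tag{3.2}$$

The second gives $(1-c_2)a\le w\cdot s\le L|s|^2$. Together with the cocoercivity of $G$, this yields

$$|w|^2\le L\,w\cdot s,\qquad |s|\ge ce_k/\sqrt\lambda,\qquad |s|^2\le C\lambda\,w\cdot s.\tag{3.3}$$

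Since $Bs=-tG_k$, we have $s\cdot Bs=ta$. Hence $v$ is within constant factors of $t\lambda$, and $1\le v/q\le C\lambda^2$.

Let $\psi(B)=\operatorname{tr}B-\ln\det B\ge m$ and $\omega(v)=v-1-\ln v\ge0$. From (2.4) and $\det B_{k+1}=\det B_k\,(w\cdot s)/(s\cdot Bs)$, we obtain

$$\psi(B_{k+1})-\psi(B_k)=\frac{|w|^2}{w\cdot s}-v+\ln\frac{s\cdot Bs}{w\cdot s}=N-D,\tag{3.4}$$

where

$$N=\frac{|w|^2}{w\cdot s}-1-\ln\frac{w\cdot s}{|s|^2},\qquad D=\omega(v)+\ln\frac vq\ge0.$$

The preceding estimates show that

$$N-D\le C-v+\ln t\le C'-\omega(v)-\ln\lambda,\qquad D\le C+\omega(v)+2\ln\lambda.\tag{3.5}$$

Fix a large $\Lambda\ge3$. Call the step *short* if $\lambda>\Lambda$, and *long* otherwise. Put $\delta_k=D+\ln\lambda$ for a short step and $\delta_k=D$ for a long one. By (3.5), $\Lambda$ can be chosen so that $N-D\le-\delta_k/4$ at every short step.

Next let

$$\varepsilon_k=\sup\{|G(y)-y|/|y|:\ y\ne0,\ \phi(y)\le\phi(y^k)\}.$$

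At a long step, (3.3) gives both $N\le C$ and $|w-s|\le C\varepsilon_k|s|$. Therefore $N\le C\varepsilon_k$. Summing (3.4), we get

$$\psi(B_K)+\frac14\sum_{k<K}\delta_k\le\psi(B_0)+C\sum_{k<K,\ k\text{ long}}\varepsilon_k.\tag{3.6}$$

Since $\delta_k\ge1$ at short steps, there must be infinitely many long steps. By (3.2), $y^k\to0$. Hence $\varepsilon_k\to0$ and

$$\sum_{k<K}\delta_k=o(K).\tag{3.7}$$

If $\delta_k\le\delta_0<1$, then

$$|Bs-s|^2/|s|^2=q(v-q)+(q-1)^2\le C\delta_k.$$

This estimate depends only on the direction of $s$. For small $\delta_0$, it combines with $Bd_k=-G_k$ to give

$$|y^k+d_k|\le C(\sqrt{\delta_k}+\varepsilon_k)\,e_k.\tag{3.8}$$

Take $\delta_0$ small and $k_0$ large, and call step $k$ *good* if $k\ge k_0$ and $\delta_k\le\delta_0$. At a good step, the quantities

$$\phi(y^k)-\phi(y^k+d_k),\qquad -G_k\cdot d_k,\qquad G(y^k+d_k)\cdot d_k,$$

divided by $e_k^2$, are as close as we please to $\frac12$, $1$ and $0$. The first trial is therefore accepted. We can arrange that every good step satisfies

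$$t_k=1,\qquad |B_ks_k-s_k|\le\tfrac14|s_k|,\qquad |w_k-s_k|\le\tfrac14|s_k|.\tag{3.9}$$

By (3.7), all but $o(K)$ of the first $K$ steps are good. By (3.7), (3.8) and $e_{k+1}\le Ce_k$, the averages of $(e_{k+1}/e_k)^2$ tend to zero. The inequality of the means now gives $e_k^{1/k}\to0$.

It remains to count trials; a similar count for strongly convex functions is made in [9]. By convexity, the first Wolfe condition holds on an interval $[0,t'']$ and the second on an interval $[t',\infty)$. The derivative along $d_k$ equals $c_2G_k\cdot d_k$ at $t'$, and it is at most $c_1G_k\cdot d_k$ up to $t'+(c_2-c_1)q/L$. Hence $t''-t'\ge cq$.

The bracket always contains $[t',t'']$. Doubling takes at most $2+\log_2^+t_k$ trials, and if it ends without acceptance, the bracket has length at most $\max\{1,t_k\}$. The number of trials is thus at most

$$C\big(1+\ln^+t_k+\ln^+(1/q)\big)\le C(1+\delta_k),$$

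because $t_k\le Cv$ and $-\ln q=D+1-v$. Good steps need one trial, and (3.7) accounts for the rest. ∎

## 4. Linearization errors and rates of convergence

The error of the best linear model of $G$ at scale $2^{-j}$ is

$$\beta_j=\min_{M=M^T}\ \max_{|h|\le2^{-j}}\ 2^j\,|G(\bar y+h)-G(\bar y)-Mh|.\tag{4.1}$$

The matrix may depend on $j$. Thus a bound on $\beta_j$ need not give any rate for the remainder in (3.1).

**Theorem 4.1.** *Suppose that (3.1) holds and that, for some $0<\alpha\le1$,*

$$\sum_{j=1}^n\beta_j=O(n^{1-\alpha}).\tag{4.2}$$

*Then $\limsup_{k\to\infty}(\ln e_k)/(k\ln k)\le-\alpha$.*

A linear change of variable affects the bounds on $\beta_j$ only by a constant factor and a shift of index. We may therefore keep the normalization of Section 3.

The proof uses the following potentials. Let $0<\tau\le1$. For a positive definite $B$ with eigenvalues $b_i$ and orthonormal eigenvectors $n_i$, and for $s\ne0$, put

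$$X_i=(b_i-1)^2/b_i,\qquad \pi_i=(s\cdot n_i)^2/|s|^2,$$

$$\Phi_\tau(B)=\sum_i\ln\Big(1+\frac{X_i}{\tau^2}\Big),\qquad \mu_\tau(B,s)=\sum_i\pi_i\frac{X_i}{\tau^2+X_i}.\tag{4.3}$$

Roughly, $\mu_\tau$ is the share of $s$ lying in eigenspaces where $B$ is wrong by more than $\tau$. Fletcher [7] showed that updates with $w=s$ move the eigenvalues toward 1. Part (a) below quantifies this at every resolution $\tau$.

**Lemma 4.2.** *Let $|s|=1$, and let $B^\circ$ be the update (2.4) of $B$ with $w=s$.*

*(a) $\Phi_\tau(B^\circ)\le\Phi_\tau(B)-\mu_\tau(B,s)$.*

*(b) If $w\cdot s>0$, the update with $w$ equals $SB^\circ S^T$, where*

$$S=I+\big(w/\sqrt{w\cdot s}-s\big)s^T.$$

*(c) For any nonsingular $S$, with $\kappa=\ln\max\{\|S\|,\|S^{-1}\|\}$,*

$$\Phi_\tau(SBS^T)-\Phi_\tau(B)\le m\min\{4\kappa/\tau,\ 2\kappa+\ln(2/\tau^2)\}.$$

**Proof.** (a) Choose a complex number $\zeta$ with $|\zeta|=1$ and $|1-\zeta|=\tau$. Since $|b-\zeta|^2=(b-1)^2+\tau^2b$,

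$$\Phi_\tau(B)=2\ln|\det(B-\zeta I)|-\ln\det B-2m\ln\tau.$$

Put $R=(B-\zeta I)^{-1}$, $q=s^TBs$ and $\theta=s^TBRs$. Then $\theta=1+\zeta s^TRs$ and $s^TB^2Rs=q+\zeta\theta$. The determinant formula for a correction of rank two gives

$$\frac{\det(B^\circ-\zeta I)}{\det(B-\zeta I)}=\Big(1-\frac{s^TB^2Rs}{q}\Big)(1+s^TRs)+\frac{\theta^2}{q}=\frac{(1-\zeta)\theta}{q}.$$

Also $\det B^\circ=\det B/q$. Hence $\Phi_\tau(B^\circ)-\Phi_\tau(B)=\ln(\tau^2|\theta|^2/q)$. By the Cauchy–Schwarz inequality,

$$\tau^2|\theta|^2=\tau^2\Big|\sum_i\frac{\pi_ib_i}{b_i-\zeta}\Big|^2\le q\sum_i\frac{\pi_i\tau^2}{\tau^2+X_i}=q(1-\mu_\tau).$$

This proves (a).

(b) The matrix $B'=B-Bss^TB/q$ annihilates $s$. Hence $SB'S^T=B'$, while $Ss=w/\sqrt{w\cdot s}$.

(c) By the minimax principle, the logarithms of the ordered eigenvalues of $B$ and $SBS^T$ differ by at most $2\kappa$. Now $\Phi_\tau(B)=\sum_i f(\ln b_i)$, where $f(x)=\ln(1+\sigma^2/\tau^2)$ and $\sigma=2|\sinh(x/2)|$. The two bounds follow from

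$$|f'(x)|\le\frac{2\sigma+\sigma^2}{\tau^2+\sigma^2}\le\frac2\tau,\qquad |x|-\ln2\le f(x)\le|x|+2\ln\frac1\tau.\qquad∎$$

For a positive definite matrix $M$, working *in the frame $M$* means replacing $B,s,w$ by

$$M^{-1/2}BM^{-1/2},\qquad M^{1/2}s,\qquad M^{-1/2}w.$$

This preserves (2.4), as does multiplying $s$ and $w$ by a common factor. A superscript $M$ on $\Phi_\tau$ or $\mu_\tau$ will indicate the frame.

A small value of $\mu_\tau$ at one step does not force much progress, because a small component of $s$ can meet a large eigenvalue error. But that error then dominates the next gradient. This is why two consecutive steps are considered.

**Lemma 4.3.** *There is an absolute constant $\mu_0>0$ with the following property. Suppose that steps $k$ and $k+1$ are good. Let $M,M'$ be symmetric matrices within $\frac12$ of $I$ such that*

$$\|M'-M\|\le\tau,\qquad |w_k-Ms_k|\le\tau|s_k|,$$

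$$\mu_\tau^M(B_k,s_k)\le\mu_0,\qquad \mu_\tau^{M'}(B_{k+1},s_{k+1})\le\mu_0.$$

*Then $e_{k+1}\le C\tau e_k$, with $C$ independent of $\tau$.*

**Proof.** Write $s=s_k$, $s'=s_{k+1}$ and $E=B_k-M$. In the frame $M$, project $s$ on the eigenvectors with $X_i\le\tau^2$. These satisfy $|b_i-1|\le2\tau$, and the remaining weights $\pi_i$ total at most $2\mu_0$. Returning to the original coordinates, we obtain a vector $z$ with

$$|z-s|\le3\sqrt{\mu_0}\,|s|,\qquad |Ez|\le3\tau|s|.$$

In the same way we obtain $z'$ with

$$|z'-s'|\le3\sqrt{\mu_0}\,|s'|,\qquad |(B_{k+1}-M')z'|\le3\tau|s'|.$$

We require $3\sqrt{\mu_0}\le\frac14$. Below, $C_1,C_2,C_3$ are absolute constants.

Since $t_k=1$, we have $w_k-B_ks=G_{k+1}$. The map $w\mapsto ww^T/(w\cdot s)$ has Lipschitz constant $C_1/|s|$ on the ball $|w-s|\le|s|/4$. By (2.4) and (3.9), it follows that $\|B_{k+1}-B_k\|\le C_1|G_{k+1}|/|s|$. Therefore

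$$|Ez'|\le C_2\big(\tau+|G_{k+1}|/|s|\big)|s'|.$$

Since $-G_{k+1}=B_{k+1}s'$, (3.9) also gives $-G_{k+1}\cdot z'\ge\frac13|G_{k+1}||s'|$. On the other hand, the symmetry of $E$ gives

$$
\begin{aligned}
-G_{k+1}\cdot z'&=Ez\cdot z'+(s-z)\cdot Ez'-(w_k-Ms)\cdot z'\\
&\le C_3\big(\tau|s|+\sqrt{\mu_0}\,|G_{k+1}|\big)|s'|.
\end{aligned}
$$

Choose $\mu_0$ so that $C_3\sqrt{\mu_0}\le\frac16$. Then $|G_{k+1}|\le6C_3\tau|s|$, which implies the assertion. ∎

**Proof of Theorem 4.1.** Fix $0<\alpha'<\alpha$ and put $\eta=(\alpha-\alpha')/4$. For a large integer $K$, let $\tau=K^{-\alpha'}$. Constants below do not depend on $K$. We need only consider those $K$ for which $e_K\ge K^{-K}$.

Let $H_j$ attain the minimum in (4.1). By (3.1), $H_j\to I$. Comparing two consecutive models on the smaller ball gives $\|H_{j+1}-H_j\|\le2\beta_j+\beta_{j+1}$.

Let $j(k)$ be the largest integer $j$ for which the level set $\{\phi\le\phi(y^k)\}$ lies in the ball $|y|\le2^{-j}$. This index is nondecreasing, and $e_k\le2^{-j(k)}\le Ce_k$. In particular, $j(K)\le CK\ln K$. Put $M_k=H_{j(k)}$. Increase $k_0$, independently of $K$, so that $j(k)\ge1$ and $\|M_k-I\|\le\frac12$ for $k\ge k_0$. All sums and counts of steps below are over $k_0\le k<K$. From (4.2) and (3.3),

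$$\sum_k\|M_{k+1}-M_k\|\le CK^{1-\alpha}\ln K=o(K\tau),\tag{4.4}$$

$$|w_k-M_ks_k|\le C\beta_{j(k)}\sqrt{\lambda_k}\,|s_k|.\tag{4.5}$$

Call step $k$ *regular* if $\lambda_k\le K^\eta$ and $\beta_{j(k)}\le K^{-\eta}\tau$. We claim that only $o(K/\ln K)$ steps are irregular.

Steps with $\lambda_k>K^\eta$ have $\delta_k\ge\eta\ln K$, so (3.7) gives the required count for them. By (3.2), at most $CK^\eta$ of the other steps can share a value of $j(k)$. By (4.2), at most $CK^{1-\alpha+\alpha'+\eta}\ln K$ indices $j\le j(K)$ have $\beta_j>K^{-\eta}\tau$. The remaining irregular steps therefore number at most $CK^{1-2\eta}\ln K$, which proves the claim.

Now put $V_k=\Phi_\tau^{M_k}(B_k)$ and $\mu_k=\mu_\tau^{M_k}(B_k,s_k)$. We apply Lemma 4.2 in the frame $M_k$, with the step normalized to unit length.

At a regular step, (4.5) shows that the matrix $S$ in part (b) has $\kappa\le CK^{-\eta/2}\tau$. At any step, (3.3) gives $\|S\|\le C$ and $\det S=\sqrt{w\cdot s}\ge c/\sqrt{\lambda_k}$, so that $\kappa\le C(1+\delta_k)$. Finally, changing to the next frame is a congruence by $M_{k+1}^{-1/2}M_k^{1/2}$, for which $\kappa\le C\|M_{k+1}-M_k\|$. Hence

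$$V_{k+1}\le V_k-\mu_k+\frac C\tau\|M_{k+1}-M_k\|+\begin{cases}CK^{-\eta/2}&\text{at a regular step},\\ C(\ln K+\delta_k)&\text{otherwise.}\end{cases}$$

We have $V_{k_0}=O(\ln K)$ and $V_K\ge0$. Summing, and using (3.7), (4.4) and the claim, we obtain $\sum_k\mu_k=o(K)$.

It follows from this, together with (3.7), (4.4) and (4.5), that all but $o(K)$ indices satisfy the hypotheses of Lemma 4.3 with $M=M_k$ and $M'=M_{k+1}$. For these indices $e_{k+1}\le C\tau e_k$, and for the others $e_{k+1}\le Ce_k$. Thus

$$\ln e_K\le-(\alpha'-o(1))K\ln K.$$

Since $\alpha'<\alpha$ was arbitrary, the theorem follows. ∎

**Corollary 4.4.** *Suppose the remainder in (3.1) is $O(|h|^{1+\nu})$ for some $\nu>0$. Then, with the absolute constant $c_*=\mu_0/80$,*

$$\limsup_{k\to\infty}k^{-2}\ln e_k\le-c_*/m.$$

**Proof.** Here $\varepsilon_k\le Ce_k^\nu$, which is summable by Theorem 3.1. By (3.6), $\sum\delta_k<\infty$, and $B_k$ and $B_k^{-1}$ are bounded. All sufficiently late steps are thus good, and by (3.8) they satisfy $e_{k+1}\le e_k$.

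Take $\tau=\exp(-\mu_0K/20m)$, and use the frame $I$ for $K/2\le k<K$. For large $K$, Theorem 3.1 gives $|w_k-s_k|\le\tau^2|s_k|$ throughout this range. Lemma 4.2 then yields

$$\sum_{K/2\le k<K}\mu_\tau(B_k,s_k)\le2m\ln(1/\tau)+C=\mu_0K/10+C.$$

At most $K/10+C$ of the terms exceed $\mu_0$. Lemma 4.3 therefore applies at least $K/4$ times, and $\ln e_K\le(K/4)\ln(C\tau)$. ∎

In particular, the corollary applies to $-g_r^u$ under the hypotheses of [14, Theorem 5.1], if the second derivatives of the data are Hölder continuous near the solution.

## 5. Almost all right-hand sides

**Theorem 5.1.** *Let $\varphi$ be a convex function on $\mathbf R^m$ with Lipschitz gradient. For almost every $v$ for which $\phi(y)=\varphi(y)-v\cdot y$ has a minimizer, condition (3.1) holds at that minimizer, and (4.2) holds for every $0<\alpha<1/\max\{2,m\}$. Consequently, every run of the BFGS method on $\phi$ that does not stop satisfies (2.5).*

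The proof needs an estimate of a kind familiar in the theory of function spaces; compare Dorronsoro [5]. We give the argument because the uniform norm in (4.1) is what brings in the dimension. For a Lipschitz gradient field $F$, let $\beta_j(z)$ denote (4.1) with $F,z$ in place of $G,\bar y$.

**Lemma 5.2.** *If $q>\max\{2,m\}$, then $\sum_{j\ge1}\beta_j(z)^q<\infty$ for almost every $z$.*

**Proof.** The assertion is local. Multiplying the potential of $F$ by a smooth cutoff, we may assume that $F$ has compact support. Let $F_l$ be its convolution with a fixed smooth, even, compactly supported mollifier at scale $2^{-l}$. Put

$$\Delta_l=F_{l+1}-F_l,\qquad A_l=2^l|\Delta_l|+|D\Delta_l|+2^{-l}|D^2F_l|.$$

The functions $A_l$ are uniformly bounded, since $F$ is Lipschitz. The Fourier transforms of $2^l\Delta_l$, $D\Delta_l$ and $2^{-l}D^2F_l$ are each bounded by

$$C\min\{|2^{-l}\xi|,\ |2^{-l}\xi|^{-1}\}\,|\xi|\,|\hat F(\xi)|.$$

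Evenness of the mollifier is used for the first of these. Plancherel's theorem gives $\sum_l\|A_l\|_2^2\le C\|DF\|_2^2$. As $q\ge2$, it follows that $\sum_l\|A_l\|_q^q<\infty$.

Write $F=F_j+\sum_{l\ge j}\Delta_l$, and use the symmetric matrix $DF_j(z)$ in (4.1). This gives

$$\beta_j(z)\le\sup_{|h|\le2^{-j}}\|DF_j(z+h)-DF_j(z)\|+2^{j+1}\sum_{l\ge j}\ \sup_{|h|\le2^{-j}}|\Delta_l(z+h)|.$$

Since $q>m$, Morrey's inequality [6] applies to $DF_j$ on a ball of radius $2^{-j}$, and to $\Delta_l$ on balls of radius $2^{-l}$. We obtain

$$\beta_j(z)\le C\sum_{l\ge j}2^{j-l}\Big(2^{lm}\int_{|h|\le2^{1-j}}A_l(z+h)^q\,dh\Big)^{1/q}.$$

Taking norms in $z$ yields

$$\|\beta_j\|_q\le C\sum_{l\ge j}2^{(j-l)(1-m/q)}\|A_l\|_q.$$

By Young's inequality for sequences, $\sum_j\|\beta_j\|_q^q<\infty$. ∎

**Proof of Theorem 5.1.** Let $F=\nabla\varphi$. Let $Z$ be the set of points at which $F$ lacks a symmetric derivative, or at which the series of Lemma 5.2 diverges for some rational $q>\max\{2,m\}$. By Rademacher's theorem, the symmetry of the distributional Hessian and the lemma, $Z$ is null. Since $F$ is Lipschitz, $F(Z)$ is null too. By the area formula [6], the points at which $DF$ exists and is singular also have a null image.

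If $v$ lies outside these two images and $F(\bar y)=v$, then $DF(\bar y)$ is symmetric, positive semidefinite and nonsingular. This is (3.1). Hölder's inequality gives $\sum_{j\le n}\beta_j(\bar y)=O(n^{1-1/q})$ for each of the exponents $q$ above. Theorem 4.1 now applies. ∎

**Proof of Theorem 2.1.** Substituting $\xi-u$ for $\xi$ in (2.1) gives

$$g_r^u(y)=g_r^0(y-2ru)-u\cdot y+r|u|^2.$$

Up to a translation and an additive constant, $-g_r^u$ is therefore the function of Theorem 5.1, with $\varphi=-g_r^0$ and $v=-u$. It has a minimizer for $u\in\operatorname{int}U$, and the boundary of $U$ is null. Theorems 5.1 and 3.1 give (2.5) and the count of evaluations. Uniqueness follows from (3.1) and convexity.

Finally, $|\nabla g_r^u(y^k)|\le e_k/2r$ and $0\le p(u)-g_r^u(y^k)\le e_k^2/4r$. Since $\{y^k\}$ is bounded, (2.6) follows from (2.2). ∎

## 6. Sharpness of the exponent

**Theorem 6.1.** *Let $m\ge2$, $r>0$ and the constants $c_1,c_2$ be given. There exist a program with $X=\mathbf R^m$, $f_i(x)=x_i$ for $i\ge1$, and $f_0$ convex with Lipschitz gradient, and a set $U_0\subset[0,1]^m$ of measure greater than $\frac12$, with the following property. For every $u\in U_0$ there is a starting point from which the method, with $B_0=I/4r$, accepts every unit step and satisfies*

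$$\lim_{k\to\infty}\frac{\ln|y^k-\bar y|}{k\ln k}=-\frac1m.$$

**Proof.** We perturb a quadratic function on small balls at a sequence of scales. We then choose the starting point so that each iterate falls in a ball of the next scale.

It is convenient to number the iterations from a large index $k_0$. In this proof $C$ depends only on $m$, and $o(1)$ denotes a quantity that tends to zero as $k_0\to\infty$, uniformly in $k\ge k_0$ and in $u$. Put

$$\ell_k=\ln k,\qquad\gamma_k=k^{-1/m}\ell_k^{-4},\qquad \sigma_{k_0}=\tfrac12,\qquad\sigma_{k+1}=\gamma_k\sigma_k,\qquad\rho_k=\ell_k\sigma_{k+1}.$$

*The function.* The balls of level $k$ have radius $3\rho_k$ and centers in the lattice $\Gamma_k=(\sigma_k/\ell_k)\mathbf Z^m$. They are disjoint, since $\ell_k^2\gamma_k=o(1)$. Retain a ball if it meets no ball of an earlier level. Define $h$ by

$$h'(t)=t\ \text{ on }[0,1],\qquad h'(t)=(3-t)/2\ \text{ on }[1,3],\qquad h(t)=0\ \text{ for }t\ge3.$$

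On a retained ball of level $k$ with center $a$, put $\chi(z)=\rho_k^2h(|z-a|/\rho_k)$. Elsewhere put $\chi=0$. The sums over finitely many levels have Lipschitz gradients and Hessians between $-\frac12I$ and $I$, and they converge in $C^1$. Hence $\varphi(z)=\frac12|z|^2+\chi(z)$ is $\frac12$-strongly convex, and its gradient has Lipschitz constant 2.

Let $U_0$ consist of the $u\in[0,1]^m$ with $\operatorname{dist}(u,\Gamma_k)>4\rho_k$ for all $k\ge k_0$. The part of the cube that is excluded has measure at most

$$C\sum_{k\ge k_0}(\ell_k^2\gamma_k)^m=C\sum_{k\ge k_0}k^{-1}\ell_k^{-2m}=o(1).$$

Fix $u\in U_0$. The minimizer of $\phi(z)=\varphi(z)-u\cdot z$ is $u$. Every ball of level $k$ centered within $2\sigma_k$ of $u$ is retained. Indeed, it lies within $3\sigma_k$ of $u$, whereas the balls of a level $l<k$ are farther from $u$ than $\rho_l>3\sigma_k$.

Move the origin to $u$. Unit vectors $n_k$ will be chosen below, with $n_{k_0}$ arbitrary. Let $a_k$ be a point of the translated lattice nearest to $\sigma_kn_k$, and let $Q_k$ be the closed ball of radius $\rho_k$ about $a_k$. For $z\in Q_k$,

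$$G(z)=2z-a_k,\qquad z=\sigma_k(n_k+o(1)),\qquad G(z)=\sigma_k(n_k+o(1)).\tag{6.1}$$

Also $\phi(z)-\phi(0)=\sigma_k^2(\frac12+o(1))$. Thus any step from $Q_k$ to $Q_{k+1}$ satisfies (2.3).

*The induction.* We construct matrices $B_k(z)$ for $z\in Q_k$, beginning with $B_{k_0}(z)=I$, such that

$$\|B_k(z)-B_k(\tilde z)\|\le\frac{|z-\tilde z|}{\ell_k^2\sigma_k},\qquad \|E_k\|_F\le12\sqrt m,\quad\text{where }E_k=\frac{B_k(a_k)-I}{\gamma_k}.\tag{6.2}$$

Here $\|\cdot\|_F$ is the Frobenius norm. These conditions imply $B_k(z)=I+\gamma_k(E_k+o(1))$ on $Q_k$.

The unit step from $z\in Q_k$ with matrix $B_k(z)$ leads to

$$z'=a_k-z+R(z),\qquad R(z)=\big(I-B_k(z)^{-1}\big)(2z-a_k).$$

By (6.2), $|R|\le C\sigma_{k+1}$, and $R$ has Lipschitz constant $o(1)$. Whatever $n_{k+1}$ may be, for each $z'\in Q_{k+1}$ the map $z\mapsto a_k-z'+R(z)$ is therefore a contraction of $Q_k$ into itself. Its fixed point $z=T_k(z')$ is a predecessor of $z'$, and $T_k$ has Lipschitz constant at most 2.

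Define $B_{k+1}(z')$ to be the update of $B_k(z)$ with $s=z'-z$ and $w=G(z')-G(z)$. The update is a smooth function of $(B,s/\sigma_k,w/\sigma_k)$, and this triple is $(I,-n_k,-n_k)+o(1)$. Hence $B_{k+1}$ has Lipschitz constant at most

$$C/\sigma_k=C\gamma_k/\sigma_{k+1}\le1/(\ell_{k+1}^2\sigma_{k+1}).$$

This is the first condition in (6.2).

For the second, note that $w-B_k(z)s=G(z')=\gamma_k\sigma_k(n_{k+1}+o(1))$. Expand (2.4) to first order in this difference, and use $\gamma_{k+1}/\gamma_k=1+o(1)$. The result is

$$E_{k+1}=E_k-Y(n_k,n_{k+1})+o(1),\qquad Y(n,n')=nn'^T+n'n^T-(n\cdot n')nn^T.\tag{6.3}$$

The matrix $Y$ is odd in $n'$, and it satisfies $\|Y\|_F\le\sqrt2$ and $Y(n,n)=nn^T$.

We choose the directions two at a time, maintaining $\|E_k\|_F\le10\sqrt m$ when $k-k_0$ is even. For such a $k$, let $n_{k+1}$ be a unit eigenvector of $E_k$ for an eigenvalue of largest modulus. Choose its sign so that $\langle E_k,Y(n_k,n_{k+1})\rangle\ge0$. Let $n_{k+2}=n_{k+1}$ if that eigenvalue is nonnegative, and $n_{k+2}=-n_{k+1}$ otherwise. The sum $W$ of the two corresponding matrices $Y$ satisfies $\|W\|_F^2\le6$ and $\langle E_k,W\rangle\ge\|E_k\|_F/\sqrt m$. Thus

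$$\|E_k-W\|_F^2\le\|E_k\|_F^2-2\|E_k\|_F/\sqrt m+6.$$

If $\|E_k\|_F\ge6\sqrt m$, this gives $\|E_k-W\|_F\le\|E_k\|_F-1/(2\sqrt m)$. Otherwise $\|E_k-W\|_F\le9\sqrt m$. In both cases there is room for the errors in (6.3). We obtain $\|E_{k+1}\|_F\le12\sqrt m$ and $\|E_{k+2}\|_F\le10\sqrt m$, which completes the induction.

The sets $T_{k_0}\cdots T_k(Q_{k+1})$ are nonempty, compact and nested. Start from a point of their intersection, with the matrix $I$. The method then accepts every unit step, and its iterate numbered $k$ lies in $Q_k$. The error of that iterate is within a factor 2 of $\sigma_k$, and $(\ln\sigma_k)/(k\ln k)\to-1/m$.

*The program.* Return to the original coordinates and first take $r=\frac14$. With $\varphi^*$ the conjugate of $\varphi$, put

$$f_0(x)=\varphi^*(x)-\tfrac14|x|^2-3\sum_i x_i.$$

This function is convex and has a Lipschitz gradient. Given $y$, define $z$ by $z_i=3+u_i/2-y_i$, and let $x=\nabla\varphi(z)$.

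Suppose $u\in U_0$ and $|z-u|\le1$. Then $|x-u|\le2$, so $y_i+(x_i-u_i)/2\ge\frac12$ for all $i$. Near $x$, the positive parts in (1.1) may therefore be omitted. The gradient of $L_r^u(\cdot,y)$ at $x$ is then $\nabla\varphi^*(x)-z=0$, so $x$ is a minimizer. Substitution gives

$$-g_r^u(y)=\varphi(z)-u\cdot z+\text{const}.$$

In particular, the dual is finite, and $p>-\infty$ everywhere by (2.1). All the iterates constructed above satisfy $|z-u|<1$, and $y\mapsto z$ is an isometry. They therefore form a run of the method on $-g_r^u$. For general $r$, multiply $f_0$ and $y$ by $4r$. ∎

**Remarks.** For $u\in U_0$, with the origin at the solution, the points $a_k$ tend to zero and satisfy $G(a_k)=a_k$ and $DG(a_k)=2I$. The gradient is thus neither strictly differentiable nor semismooth at the solution, as stated in the introduction.

The starting points in Theorem 6.1 are specially chosen. We do not know whether a better exponent holds for almost every starting point, and we make no claim of sharpness for $m=1$.

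All our estimates are asymptotic for fixed $m$, and the index at which they take effect depends on the problem and the initial data. They also presuppose exact evaluations of $g_r^u$. It remains to determine how much inexactness in the minimization of (1.1) is compatible with (2.5).
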